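# Sub-replication of volatility swaps with jumps: the structure of the extremal models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the models that give a volatility swap its lowest price among all martingale models, with arbitrary jumps, that fit the call prices of its maturity. The implied law of the stock may be any law with compact support in $(0,\infty)$. The square root may be replaced by any increasing function of the realized variance with a continuous negative second derivative. We show that the lowest price is attained, that it is the cost of a pathwise sub-replicating strategy, and that no model attaining it has a diffusion component. While no variance accrues, the stock moves monotonically. A jump that interrupts such a move goes the other way, to a level determined by the current price and realized variance. The stock then either stops, on a barrier of Rost's type, or drifts on in the direction of the jump. The proof uses a lattice problem that is solved by two sweeps per variance level. We do not prove that the extremal model is unique or that it has finitely many j:umps.

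Keywords: Model risk, robust hedging, volatility swaps, jumps, Rost barrier.

## 1 Introduction

A volatility swap pays the square root of the sum of the squared log-returns of a stock. Call prices do not determine its value. Kahalé (2012, Subsection 4.4) calculates model-free bounds for this contract by convex programming, for a given price grid and a given number of monitoring dates. For his capped example, the lower bound is about 40% of the implied volatility. The calculation does not reveal a general form for the models that produce so low a price. Three questions arise when the grid and the monitoring become fine:

1. Is the lowest price attained by a model, and is it enforced by a hedge?
2. How do the extremal models move? In particular, do they diffuse?
3. Can the bound be calculated without iterating over the monitoring dates?

The extremal models are known in two cases. If the stock is assumed continuous, the realized variance is a Brownian clock and the problem is a Skorokhod embedding problem (Carr and Lee 2010). Concave payoffs are then minimized by Rost's embedding, which stops a diffusion on a reversed barrier (Cox and Wang 2013, Beiglböck, Cox and Huesmann 2017). If jumps are allowed but the payoff is linear in the variance, the variance is not a state variable, and the lower bound is attained by a model that drifts and jumps at most once (Kahalé 2009, Hobson and Klimmek 2012). For nonlinear payoffs with jumps, sharp inequalities are known for particular claims (Cox 1982, Osękowski 2005). We know of no published description of the extremal models for a general smile.

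This paper answers the three questions for log-returns, one maturity and any implied law with compact support in $(0,\infty)$. The main result, theorem 4.1, is a counterpart of Rost's solution for discontinuous martingales. It applies to increasing payoffs with a continuous negative second derivative. The barrier survives but the diffusion disappears. At a given level of realized variance, each price interval between barrier points is divided by a *watershed*. The stock drifts away from the watershed and jumps in the opposite direction. The barrier, the watershed and the jump destinations are the same for all extremal models. They are read off a dual function and are not given in closed form.

Our starting point is the backward induction on price and variance in (Kahalé 2012). Its limit is a Burkholder function in the sense of (Beiglböck and Nutz 2014). The new ingredient is a lattice on which a step of drift costs no variance. A comparison of three consecutive edges of this lattice shows that a weighted gamma of the hedge is unimodal wherever stopping is not optimal. The dynamics that result resemble those of the Azéma martingales (Émery 1989).

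Section 2 fixes the notation. Section 3 solves the lattice problem and constructs the optimal hedge. Section 4 describes the extremal models. Section 5 treats discrete monitoring, continuous models and finitely many quotes. Section 6 concludes.

## 2 Preliminaries

### 2.1 The modelling framework

Interest rates and dividends are zero. The calls with maturity $T$ determine a law $\mu$ with mean $S_0$. We assume that the convex hull of its support is $[a,b]$, where $0<a<S_0<b<\infty$.

A *model* is a càdlàg martingale $(S_t)_{0\le t\le T}$, on a filtered space satisfying the usual conditions, that starts at $S_0$ and has terminal law $\mu$. It stays in $[a,b]$, and it is constant once $S_t$ or $S_{t-}$ equals $a$ or $b$. Its realized variance is the quadratic variation $Q=[\ln S]$, and its *state* at time $t$ is $(S_t,Q_t)$. Write $H(x,y)=\ln^2(y/x)$.

**Definition 2.1.** *A payoff function is a continuous, concave, non-decreasing function $f$ on $[0,\infty)$ with $f(0)=0$. It is regular if it is twice continuously differentiable on $(0,\infty)$, with $f'>0$ and $f''<0$.*

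The volatility swap has the regular payoff function $\sqrt{v/T}$. Capped swaps have payoff functions that are not regular. Every payoff function satisfies $|f(v)-f(v')|\le f(|v-v'|)$. Define
$$\pi_{\inf}=\inf E f(Q_T),$$
where the infimum is over all models. A model that attains it is called *optimal*.

We will often use the function
$$\omega(r)=\frac{\sinh(r/2)}{r/2}=\int_{-1/2}^{1/2}e^{ru}\,du .$$
It is even, strictly increasing on $[0,\infty)$ and strictly log-convex, with $\omega(0)=1$. Hence $\omega(p+q)>\omega(p)\omega(q)$ for $p,q>0$. Also $\omega(r)\le\cosh(r/2)$, and
$$|y-x|=\sqrt{xy}\;r\,\omega(r)\quad\text{when } r=|\ln(y/x)|. \tag{2.1}$$

### 2.2 Martingale estimates

Let $S$ be a martingale with values in $[L,M]\subset(0,\infty)$. By Itô's formula,
$$\ln S=\ln S_0+\int dS/S_--B, \tag{2.2}$$
where $B$ is non-decreasing with expectation at most $\ln(M/L)$. Moreover $Q\le [S]/L^2$. Thus there is a constant $c_0$, depending only on $L$ and $M$, such that at all times
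$$E\,Q\le c_0\quad\text{and}\quad E\Big|\int\xi\,d\ln S\Big|\le c_0 \tag{2.3}$$
for predictable $\xi$ with $|\xi|\le1$.

The sums of squared log-returns along partitions with vanishing mesh converge to $Q$ uniformly in probability (Protter 2005, Theorem II.22). They are bounded in $L^2$ by Burkholder's inequality, so they also converge in $L^1$.

**Proposition 2.1.** *Let $S^n$ be martingales on $[0,\infty)$ that start at $S_0$, take values in $[L,M]$ and have predictable quadratic variations of the form $\min(t,\tau_n)$. If the law of $S^n_\infty$ converges to $\mu$, there is a model with*
$$Ef(Q_T)\le\liminf Ef([\ln S^n]_\infty).$$
*This model is continuous if all the $S^n$ are.*

Proof. See the appendix. □

## 3 Calculation of the sub-replicating price

### 3.1 A lattice problem

Fix $\delta\in(0,1]$. The *nodes* are the points $x_i=S_0e^{i\delta}$, where $i$ ranges over the smallest integer interval for which the nodes span $[a,b]$.

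An *up move* at an interior node $x_i$ has a target $x_k<x_i$. It takes the price to $x_{i+1}$ or to $x_k$, with the probabilities that preserve the mean. The first outcome is charged no variance. The second is charged $r(r+\delta)$, where $r=|i-k|\delta$. A *down move* takes the price to $x_{i-1}$ or to a target above $x_i$, and is charged in the same way.

A *policy* repeatedly chooses a move or stops, and must stop at the two extreme nodes. It may use the past and may randomize. The variance of a move is bounded below, so the expected number of moves is bounded uniformly over policies.

Let $X$ be the final price, $A$ the total charge and $Q$ the sum of the squared log-returns. A log-return $\Delta$ is charged $\Delta^2-\delta\Delta$ in an up move and $\Delta^2+\delta\Delta$ in a down move. By Eq. 2.3 and Jensen's inequality,
$$E|A-Q|\le c_0\delta\quad\text{and}\quad E|f(v+A)-f(v+Q)|\le f(c_0\delta). \tag{3.1}$$
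In particular, $A\le c_1:=4c_0$ with probability at least $1/2$.

Given a function $g$ on the nodes, define
$$W(x,v)=\inf E\big(f(v+A)+g(X)\big),$$
where the infimum is over policies that start at $x$. Here $-g$ is the payoff of the static hedge. The function $W(x,\cdot)$ is concave and, for $v\le v'$,
$$\tfrac12\big(f(v'+c_1)-f(v+c_1)\big)\le W(x,v')-W(x,v)\le f(v')-f(v). \tag{3.2}$$
If $f$ is regular, $W$ is also *strongly concave* in $v$. By this we mean that each compact interval of $(0,\infty)$ has a constant $c>0$, independent of $x$, $g$ and $\delta$, such that $W(x,v)+cv^2$ is concave on that interval. Each of these properties holds for every policy and passes to the infimum.

Fix $v$. Let $\Lambda_i$ be the affine function that agrees with $W(\cdot,v)$ at $x_i$ and $x_{i+1}$, and let $s_i$ be its slope. Set $h_i(k)=\delta^2(i-k)(i+1-k)$. Conditioning on the first step shows that $W(x_i,v)$ is the minimum of $f(v)+g(x_i)$ and of the expected values of $W$ after each move. Hence, for all $i$ and $k$,
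$$\Lambda_i(x_k)\le W(x_k,v+h_i(k)). \tag{3.3}$$
If $k<i$, equality means that the up move from $x_i$ with target $x_k$ is optimal. If $k>i+1$, it means that the down move from $x_{i+1}$ with target $x_k$ is optimal.

Since $h_{i-1}(k)+h_i(k)=2H(x_i,x_k)$, Eq. 3.3 and concavity give
$$W(x_k,v+H(x_i,x_k))\ge W(x_i,v)+\tfrac12(s_{i-1}+s_i)(x_k-x_i). \tag{3.4}$$

**Remark 3.1.** Consider the infimum of $E(f(v+Q)+g(X))$ over $m$-step martingales on the nodes, which is what the induction in (Kahalé 2012) calculates. By Eq. 3.4, it is at least $W$ for every $m$. By Eq. 3.1, its limit as $m\to\infty$ is at most $W+f(c_0\delta)$.

### 3.2 The direction of the optimal moves

At an interior node, define
$$\kappa_i=\frac{\sqrt{x_i}\,(s_{i-1}-s_i)}{2\delta}.$$
This is a discrete version of $-\frac12x^{3/2}W_{xx}$. Call a node *active* at level $v$ if stopping there is not optimal, and fix an optimal move at each active node.

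**Theorem 3.1.** *Assume that $f$ is strictly increasing. In a block of consecutive active nodes, the nodes with a down move precede those with an up move. The sequence $\kappa_i$ increases along the former and decreases along the latter.*

Proof. Suppose that the up move from $x_i$ with target $y=x_k$ is optimal and that $x_{i+1}$ is interior. Let $r=(i-k)\delta$, and let $N$ be a supergradient of $W(y,\cdot)$ at $v+h_i(k)$. By Eq. 3.2, $N>0$. By Eq. 3.3, for $j=i\pm1$,
$$\Lambda_j(y)-\Lambda_i(y)\le N\,(h_j(k)-h_i(k)).$$
We have $h_{i-1}(k)-h_i(k)=-2\delta r$ and $h_{i+1}(k)-h_i(k)=2\delta(r+\delta)$. By Eq. 2.1,
$$\Lambda_{i-1}(y)-\Lambda_i(y)=-2\delta r\,\kappa_i\sqrt y\,\omega(r),$$
$$\Lambda_{i+1}(y)-\Lambda_i(y)=2\delta(r+\delta)\,\kappa_{i+1}\sqrt y\,\omega(r+\delta).$$
Therefore
$$\kappa_i\ \ge\ \frac{N}{\sqrt y\,\omega(r)}\ >\ \frac{N}{\sqrt y\,\omega(r+\delta)}\ \ge\ \kappa_{i+1}. \tag{3.5}$$
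For an optimal down move from $x_{i+1}$, with $x_i$ interior, the same calculation gives Eq. 3.5 with $\kappa_i$ and $\kappa_{i+1}$ interchanged. So an up move at $x_i$ and a down move at $x_{i+1}$ cannot both be optimal. Both assertions follow. □

Given $W$ at the levels above $v$, define $W^\uparrow$ by a sweep from the top node downwards. At the two extreme nodes it equals $f(v)+g$. At the other nodes,
$$W^\uparrow(x_i)=\min\Big(f(v)+g(x_i),\ \min_{k<i}\frac{(x_i-x_k)W^\uparrow(x_{i+1})+(x_{i+1}-x_i)W(x_k,v+h_i(k))}{x_{i+1}-x_k}\Big).$$
Define $W^\downarrow$ likewise, using down moves and sweeping upwards.

**Corollary 3.1.** *For every payoff function, $W(\cdot,v)=\min(W^\uparrow,W^\downarrow)$.*

Proof. By induction, both sweeps are at least $W$. If $f$ is strictly increasing, theorem 3.1 shows that an optimal up move is followed by optimal up moves as far as the next inactive node. So $W=W^\uparrow$ at these nodes, and similarly for down moves. In general, replace $f(v)$ by $f(v)+\epsilon v$ and let $\epsilon\to0$. □

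Suppose that $f$ is constant beyond a cap $\bar v$. For $v\ge\bar v$, the function $W(\cdot,v)-f(\bar v)$ is the convex envelope of $g$. With $n$ nodes, corollary 3.1 then gives $W(S_0,0)$ in $O(n^2(1+\bar v/\delta^2))$ arithmetic operations. The number of monitoring dates plays no role.

### 3.3 Passage to the limit

Let $\delta_n\to0$. Choose laws $\mu_n\to\mu$ with mean $S_0$ such that $\mu_n$ is carried by the $n$-th lattice and charges all its nodes. Let $\pi_n$ be the infimum of $Ef(A)$ over the policies that start at $S_0$ and end with law $\mu_n$.

**Theorem 3.2.** *For every payoff function, an optimal model exists and $\pi_n\to\pi_{\inf}$. For suitable functions $g_n$, a subsequence of the lattice value functions $W_n$ converges locally uniformly on $(a,b)\times[0,\infty)$. The limit $W$ has the following properties.*

1. *It is locally Lipschitz in $x$, and $W(S_0,0)=0$. It extends to a continuous function from $[a,b]\times[0,\infty)$ to $(-\infty,\infty]$ that is bounded below. Where finite, $W(x,\cdot)$ is concave and satisfies Eq. 3.2. It is strongly concave if $f$ is regular.*

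2. *Let $x\in(a,b)$, and let $P$ be a limit point of $(W(x',v)-W(x,v))/(x'-x)$ as $x'\to x$. Then*
$$W(y,v+H(x,y))\ge W(x,v)+P(y-x)\quad\text{for } y\in[a,b]. \tag{3.6}$$

3. *For every model, all stopping times $\sigma\le\tau\le T$ and every real $\theta$, on the event $Q_\sigma+\theta\ge0$,*
$$W(S_\sigma,Q_\sigma+\theta)\le E\big(W(S_\tau,Q_\tau+\theta)\mid\mathcal F_\sigma\big). \tag{3.7}$$

4. *The function $w=W(\cdot,0)$ is $\mu$-integrable, and $\pi_{\inf}=-\int w\,d\mu$.*

Proof. See the appendix. □

From now on $W$ denotes this limit, and
$$P(x,v)=\limsup_{j\to\infty}\,j\,\big(W(x+1/j,v)-W(x,v)\big).$$
The function $P$ is Borel and locally bounded. It satisfies Eq. 3.6, and it equals $W_x$ wherever the latter exists.

**Remark 3.2.** Take any path $y_0=S_0,y_1,\dots,y_m$ in $(a,b)$, and let $v_j$ be the sum of its first $j$ squared log-returns. Summing Eq. 3.6 and using $W(y,v)\le f(v)+w(y)$ gives
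$$f(v_m)\ge -w(y_m)+\sum_{j<m}P(y_j,v_j)(y_{j+1}-y_j).$$
The same holds for a path stopped at $a$ or $b$. So the European claim $-w$, which costs $\pi_{\inf}$, and the stock position $P$ sub-replicate the contract for any number of dates.

## 4 The extremal models

In this section, $f$ is regular.

### 4.1 The main theorem

By Eq. 3.2, $W(x,v)-f(v)$ is non-increasing in $v$. For $x\in(a,b)$, define the *barrier*
$$R(x)=\sup\{v\ge0: W(x,v)=f(v)+w(x)\}\in[0,\infty].$$
The set $C=\{(x,v):a<x<b,\ v>R(x)\}$ is open.

A *run* of a path is a maximal time interval of positive length on which $Q$ is constant. The price is continuous on a run, but it need not be constant.

**Theorem 4.1.** *There are disjoint open subsets $C_-$ and $C_+$ of $C$ and a function $J$ with the following properties. For each $v$, each component $(\alpha,\beta)$ of $\{x:R(x)<v\}$ has a watershed $\rho\in[\alpha,\beta]$, in the sense that its part in $C_-$ is $(\alpha,\rho)$ and its part in $C_+$ is $(\rho,\beta)$. In every optimal model, almost surely:*

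1. *$S$ has no continuous martingale part and does not jump at predictable times. Thus $Q_T=\sum_{t\le T}\ln^2(S_t/S_{t-})$.*

2. *$S$ is monotone on each run. If a run ends with a jump at time $t$, then $S$ is not constant on the run, the jump has the opposite direction to the run, and $S_t=J(S_{t-},Q_{t-})$.*

3. *If the state at time $t$ is in $C_-\cup C_+$, then $Q$ is constant just after $t$. If its left limit at $t$ is in $C_-\cup C_+$, then $Q$ is constant just before $t$. Between jumps, $S$ is non-decreasing while the state is in $C_+$ and non-increasing while it is in $C_-$.*

4. *A downward jump that ends a run takes the state into $C_-$ or outside $C$. An upward jump that ends a run takes it into $C_+$ or outside $C$. From the time of such a jump, $S$ stops as soon as the state is outside $C$.*

5. *The terminal state is outside $C$, and $S$ stops as soon as $Q_t<R(S_t)$.*

Thus a state $(x,v)$ in $C_+$ drifts upwards at constant realized variance. By the martingale property, it falls to $J(x,v)$ with intensity $dx/(x-J(x,v))$. After the fall it stops or drifts downwards, and in the latter case the pattern repeats with the directions reversed.

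The proof needs three facts about $W$ and one about martingales.

### 4.2 Targets and watersheds

For $x\in(a,b)$, the profit of the hedge in a move from $x$ to $y$ is
$$D(x,v;y)=W(y,v+H(x,y))-W(x,v)-P(x,v)(y-x)\ \ge 0.$$
Call $y\ne x$ a *target* of $(x,v)$ if $D(x,v;y)=0$.

**Proposition 4.1.** *No state $(x,v)$ has targets on both sides of $x$. For each $v\ge0$ and Lebesgue-almost every $x$, the state $(x,v)$ has at most one target $y$, and $W(y,\cdot)$ is then differentiable at $v+H(x,y)$.*

Proof. See the appendix. □

When the target is unique, we denote it by $J(x,v)$.

**Proposition 4.2.** *The derivative $W_x$ exists and is continuous on $C$. On a component $(\alpha,\beta)$ of $\{x:R(x)<v\}$ it is Lipschitz in $x$, and $W_{xx}=-2\kappa x^{-3/2}$ almost everywhere. The function $\kappa$ is positive, strictly increasing on $(\alpha,\rho)$ and strictly decreasing on $(\rho,\beta)$, for a unique $\rho\in[\alpha,\beta]$. Define $C_-$ and $C_+$ by these intervals. Then:*

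1. *Each state in $C_+$ has a target below it, and each state in $C_-$ has a target above it.*

2. *$C_-$ and $C_+$ are open. Each of their points has an open rectangular neighborhood $O$ and an $\epsilon>0$ such that $D(x,v;y)\ge\epsilon H(x,y)$ whenever $(x,v)$ and $(y,v)$ are in $O$.*

Proof. See the appendix. □

Assertion 2 says that, in $C$ and off the watershed, the hedge makes a profit on every small move, in proportion to its variance. This is why an optimal model cannot diffuse there.

**Proposition 4.3.** *Let $y$ be a target of $(x,v)$ such that $(y,v+H(x,y))\in C$. This state is in $C_-$ if $y<x$, and in $C_+$ if $y>x$.*

Proof. See the appendix. □

Let $Q^c$ be the continuous part of $Q$.

**Proposition 4.4.** *Let $Z$ be a Borel set of states such that $\{x:(x,v)\in Z\}$ is countable for each $v$. In every model, $\int 1_Z(S_t,Q_t)\,dQ^c_t=0$ almost surely.*

Proof. See the appendix. □

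### 4.3 Proof of theorem 4.1

Fix an optimal model and let $Y_t=W(S_t,Q_t)$. For stopping times $\sigma\le\tau\le T$, theorem 3.2 gives
$$0\le EY_\sigma\le EY_\tau\le EY_T\le Ef(Q_T)+\int w\,d\mu=0 .$$
Together with Eq. 3.7, this shows that
$$Y_\sigma=E(Y_\tau\mid\mathcal F_\sigma)\quad\text{and}\quad Y_T=f(Q_T)+w(S_T). \tag{4.1}$$

*Step 1: the barrier.* By Eq. 4.1, the terminal state is outside $C$. By Eqs. 3.7 and 4.1, for $\theta>0$,
$$W(S_\sigma,Q_\sigma+\theta)-W(S_\sigma,Q_\sigma)\le E\big(f(Q_T+\theta)-f(Q_T)\mid\mathcal F_\sigma\big). \tag{4.2}$$
On the event $Q_\sigma+\theta\le R(S_\sigma)$, the left-hand side is $f(Q_\sigma+\theta)-f(Q_\sigma)$. Strict concavity forces $Q_T=Q_\sigma$ on this event.

By the optional section theorem, the non-negative supermartingale $E(Q_T-Q_t\mid\mathcal F_t)$ therefore vanishes at all times such that $Q_t<R(S_t)$. After its first zero, $Q$ is constant, and hence so is the martingale $S$. This proves assertion 5.

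*Step 2: $Q$ is locally constant in $C_\pm$.* Divide $[0,T]$ into $m$ equal steps, with endpoints $t_j$. Let $v_j$ be the sum of the first $j$ squared log-returns. Set $D_j=D(S_{t_j},v_j;S_{t_{j+1}})$, with $D_j=0$ once $S$ has reached $a$ or $b$. Taking successive conditional expectations gives
$$E\sum_jD_j=EW(S_T,v_m).$$
This tends to $EY_T=0$, because $|W(S_T,v_m)-Y_T|\le f(|v_m-Q_T|)$. Along a subsequence, almost surely, $\sum_jD_j\to0$ and $\max_j|v_j-Q_{t_j}|\to0$.

Consider such a path. Suppose that, during some time interval, its state stays in a compact subset of a neighborhood $O$ given by proposition 4.2. For large $m$, the squared log-returns within this interval sum to at most $\epsilon^{-1}\sum_jD_j$. So $Q$ is constant in the interior of the interval. As the path is càdlàg, this proves the first two statements of assertion 3.

*Step 3: there is no diffusion.* We show that $Q^c=0$. The measure $dQ^c$ does not charge the times just after which $Q$ is constant. By steps 1 and 2, these include the times at which the state is in $C_\pm$, or $Q_t<R(S_t)$, or $S_t\in\{a,b\}$. The set $C\setminus(C_-\cup C_+)$ has countable sections, so it is covered by proposition 4.4.

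There remain the times at which $Q_t=R(S_t)$. Let $L^x$ be the local times of $S$. They are continuous in time, and the occupation formula (Protter 2005, Section IV.7) gives
$$\int 1_{\{Q_t=R(S_t)\}}S_t^2\,dQ^c_t=\int dx\int 1_{\{Q_t=R(x)\}}\,dL^x_t .$$
For each $x$, the set $\{t:Q_t=R(x)\}$ is empty, a point or a run. There are countably many runs, and on each of them $L^x$ is constant for almost every $x$. So the right-hand side vanishes.

*Step 4: there are no predictable jumps.* Let $\tau$ be a predictable time. Apply Eq. 4.1 along an announcing sequence. On the event $\{0<\tau\le T,\ a<S_{\tau-}<b\}$, we get
$$E(Y_\tau\mid\mathcal F_{\tau-})=W(S_{\tau-},Q_{\tau-}).$$
Since also $E(S_\tau-S_{\tau-}\mid\mathcal F_{\tau-})=0$, we have $D(S_{\tau-},Q_{\tau-};S_\tau)=0$. By proposition 4.1, the jump can have only one sign, which is known at $\tau-$. It has conditional mean zero, so it vanishes. This proves assertion 1.

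*Step 5: the runs.* Fix a rational $t_0<T$, and set
$$v=Q_{t_0},\qquad\sigma=\min\big(T,\inf\{t>t_0:Q_t>v\}\big).$$
Between $t_0$ and $\sigma$, the martingale $S$ has no continuous martingale part and can jump only at $\sigma$. Let $A^{u}$ and $A^{d}$ be the compensators of the positive and negative parts of this jump. They are continuous by step 4, and
$$S_t=S_{t_0}+A^d_t-A^u_t\quad\text{for }t_0\le t<\sigma. \tag{4.3}$$

Let $\sigma_j$ be the minimum of $\sigma$ and the first time from $t_0$ at which $S\notin(a+1/j,b-1/j)$. The chain rule for a Lipschitz function of a continuous path of finite variation gives
$$Y_{\sigma_j}-Y_{t_0}=\int_{(t_0,\sigma_j]}P(S_{t-},v)\,dS_t+1_{\{\sigma_j>t_0\}}D(S_{\sigma_j-},v;S_{\sigma_j}).$$
Take expectations on the event $v\le j$, where the integrand is bounded. By Eq. 4.1, the last term vanishes there. If $S$ jumps at $\sigma$, then $\sigma_j=\sigma$ for large $j$. So a jump at $\sigma$ goes to a target.

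Let $E^u$ and $E^d$ be the sets of prices $x$ such that $(x,v)$ has a target above and below $x$, respectively. These conditions, and the exceptional conditions in proposition 4.1, are Borel in $(x,v)$, as they define projections of Borel sets with $\sigma$-compact sections. The measure $dA^u$ is carried by $\{S_-\in E^u\}$, and $dA^d$ by $\{S_-\in E^d\}$. These sets are disjoint by proposition 4.1. So Eq. 4.3 is the Jordan decomposition of the path.

If the path crosses an interval upwards, the image of $dA^d$ under the path dominates Lebesgue measure on that interval. Almost every point of the interval is then in $E^d$. Similarly, a downward crossing puts almost every point in $E^u$. So no interval is crossed in both directions, and the path is monotone. By propositions 4.1 and 4.2, states in $C_+$ have no target above them, and states in $C_-$ have none below. This completes assertion 3.

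Almost surely, an upward jump does not occur on the predictable set $\{A^u=0\}$, because its compensator does not charge that set. So an upward jump follows a decline, and likewise a downward jump follows a rise.

The image of $dA^u+dA^d$ under a continuous monotone path is absolutely continuous. So, almost surely, the jump does not start from the exceptional null set of proposition 4.1. Letting $t_0$ range over the rationals proves assertion 2.

*Step 6: after a jump.* The first two statements of assertion 4 follow from proposition 4.3. Suppose that $S$ jumps at the time $\sigma$ of step 5. By that step and proposition 4.1, $W(S_\sigma,\cdot)$ has a derivative $N$ at $Q_\sigma>0$.

Let $\tau$ be the first time from $\sigma$ at which the state is outside $C$. Then $W(S_\tau,u)=f(u)+w(S_\tau)$ for $u\le Q_\tau$; when $S_\tau\in\{a,b\}$, this follows from Eq. 4.1. Letting $\theta\uparrow0$ in Eq. 3.7 and $\theta\downarrow0$ in Eq. 4.2, we obtain
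$$E(f'(Q_\tau)\mid\mathcal F_\sigma)\le N\le E(f'(Q_T)\mid\mathcal F_\sigma).$$
Since $f'$ is strictly decreasing, $Q_T=Q_\tau$. So $S$ stops at $\tau$. □

## 5 Extensions

### 5.1 Discrete monitoring

For any payoff function, consider the lowest price over $m$-step martingales with terminal law $\mu$. It is non-increasing in $m$, since the stock may stand still. It is at least $\pi_{\inf}$, since these martingales are models. Sampling an optimal model shows that it converges to $\pi_{\inf}$. Thus $\pi_{\inf}$ is the best lower bound that holds for all monitoring frequencies.

### 5.2 Continuous models

**Corollary 5.1.** *For every $\mu$ as in subsection 2.1 and every regular $f$, the lowest price over continuous models is strictly greater than $\pi_{\inf}$.*

Proof. Take a minimizing sequence of continuous models, and run each on the clock $[S]$. This leaves the total realized variance unchanged. By proposition 2.1, the infimum over continuous models is attained. By theorem 4.1, the minimizer is not optimal. □

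So, for these smiles and payoffs, the sharp bound for continuous paths is never valid once jumps are allowed.

### 5.3 Finitely many quotes and bid-ask spreads

Suppose, as in (Kahalé 2012), that the stock is confined to $[L,M]\subset(0,\infty)$ and that only finitely many calls are quoted, possibly with spreads. Assume that they all have maturity $T$.

**Corollary 5.2.** *If some martingale fits the quotes, the lowest price of $f(Q_T)$ is attained. If $f$ is regular, every non-constant minimizer satisfies theorem 4.1 for its own terminal law.*

Proof. Take a minimizing sequence whose terminal laws converge. The limit law fits the quotes. We may assume that none of these laws is a point mass, since otherwise the constant model is a minimizer. By theorem 3.2 and Eq. 3.1, we can replace each term by a lattice policy, with a vanishing change in the terminal law and at most a vanishing increase in the price. Embed these policies in continuous time as in appendix B, and apply proposition 2.1. Finally, a minimizer is optimal for its own terminal law. □

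## 6 Conclusion

For a compactly supported implied law and a regular payoff, the models that minimize the price of a volatility derivative have no diffusion component. Off the watershed and the barrier, they drift and jump according to a deterministic rule, and successive jumps alternate in sign. The reason is that the gamma of the optimal hedge, weighted by $x^{3/2}$, is unimodal between barrier points. Existence, the optimal hedge and the two-sweep recursion also hold for capped payoffs.

Some questions remain. Theorem 4.1 does not exclude an accumulation of small jumps at the watershed or on the graph of $R$, so we have not shown that the optimal model is unique up to a time change. We have not treated laws whose support is unbounded or reaches zero, several maturities, or the upper price bound.

## A Proof of proposition 2.1

Pass to a subsequence that realizes the lower limit. Between two stopping times at distance at most $\theta$, the increment of $S^n$ has second moment at most $\theta$. By Aldous's criterion, a further subsequence converges in law, in the Skorokhod topology, to a process $S$. This process is a bounded martingale, and it is continuous if the $S^n$ are. Since $E\tau_n\le M^2$, the probability that $S^n_t\neq S^n_\infty$ is at most $M^2/t$. Hence $S_\infty$ has law $\mu$.

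We use the following result (Jacod and Shiryaev 2003, Theorem VI.6.26). Suppose that semimartingales $X^n$ converge in law to $X$ and that, for each $t$, the integrals $\int_0^t\xi\,dX^n$ are tight over all $n$ and all elementary predictable $\xi$ with $|\xi|\le1$. Then $(X^n,[X^n])$ converges in law to $(X,[X])$.

By Eq. 2.3, this applies to $X^n=\ln S^n$. Fatou's lemma, at continuity times tending to infinity, gives the required inequality for $[\ln S]_\infty$. A deterministic time change maps $[0,\infty]$ to $[0,T]$. □

## B Proof of theorem 3.2

*Lattice duality.* Every law on the nodes with mean $S_0$ is a mixture of laws with that mean and at most two atoms. So it is the terminal law of a policy, which uses only nearest-neighbor moves. The lowest cost $Ef(A)$ is thus a finite convex function on the polytope of these laws. It has a subgradient $-g_n$ at the relatively interior point $\mu_n$. Hence
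$$W_n(S_0,0)=\pi_n+\int g_n\,d\mu_n .$$
Add an affine function to $g_n$ so that $W_n(S_0,0)=0$ and the slope in Eq. 3.4 vanishes at $(S_0,0)$. A normalization of this kind is used in (Beiglböck, Nutz and Touzi 2017). Set $w_n=W_n(\cdot,0)\le g_n$. Then
$$\int w_n\,d\mu_n\le-\pi_n\le0. \tag{B.1}$$

*Compactness.* By Eqs. 3.2 and 3.4, there is a constant $c$ such that each interior node $x$ has a slope $P$ with
$$w_n(y)+c\ge w_n(x)+P(y-x)\quad\text{for all nodes }y.$$
Taking $x=S_0$ gives $w_n\ge-c$. For general $x$, integrate against $\mu_n$ over the half-line on which $P(y-x)\ge0$. By Eq. B.1, the product of $w_n(x)$ and the mass of this half-line is at most $c$. So, for large $n$, the $w_n$ are uniformly bounded on each compact subset of $(a,b)$.

Now apply Eq. 3.3 with a node $x_k$ on either side of a given compact set. This bounds the slopes $s_i$ on that set, locally uniformly in $v$. Interpolate $W_n$ linearly in $x$. By Eq. 3.2 and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a function $W$ that is locally Lipschitz in $x$.

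For $y\in\{a,b\}$, define $W(y,v)$ as the lower limit of $W_n(x,v)$ as $n\to\infty$ and $x\to y$. Concavity, strong concavity and Eq. 3.2 are preserved by these limits, and $W$ is lower semi-continuous. By Fatou's lemma and Eq. B.1,
$$\int w\,d\mu\le-\limsup\pi_n. \tag{B.2}$$

*The hedging inequality.* The difference quotient of $W_n(\cdot,v)$ between $x$ and $x'$ is an average of slopes $s_i$. For each of these slopes and each node $y=x_k$, with errors of order $|x'-x|+\delta_n$,
$$\Lambda_i(y)\approx W_n(x,v)+s_i(y-x)\quad\text{and}\quad h_i(k)\approx H(x,y).$$
Average Eq. 3.3, let $n\to\infty$, and then let $x'\to x$. This gives Eq. 3.6.

For $x=\lambda a+(1-\lambda)S_0$, Eq. 3.6 yields
$$W(x,v)\le\lambda W(a,v+H(x,a))+(1-\lambda)W(S_0,v+H(x,S_0)).$$
Letting $\lambda\to1$ shows that $W$ is upper semi-continuous at $a$. The same holds at $b$. This proves properties 1 and 2.

To prove Eq. 3.7, apply Eq. 3.6 along a partition of $[\sigma,\tau]$, starting from the variance level $Q_\sigma+\theta$, and take successive conditional expectations. These are well defined because $W$ is bounded below. Let the mesh go to zero, using Eq. 3.2 and the $L^1$ convergence noted in subsection 2.2. Taking $\sigma=0$, $\tau=T$ and $\theta=0$ shows that $-\int w\,d\mu\le\pi_{\inf}$.

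*Existence.* Choose policies with terminal laws $\mu_n$ and costs at most $\pi_n+1/n$. Run them in continuous time: once a move is chosen, wait for an exponential time whose mean is the conditional variance of that move. The resulting martingales satisfy the assumptions of proposition 2.1. By Eqs. 3.1 and B.2, there is a model such that
$$\pi_{\inf}\le Ef(Q_T)\le\liminf\pi_n\le\limsup\pi_n\le-\int w\,d\mu\le\pi_{\inf}.$$
All these quantities are therefore equal. The argument applies to any subsequence of the lattices, so the whole sequence $\pi_n$ converges. □

## C Proof of proposition 4.1

The following conventions apply to appendices C, D and E. Let $N^+$ and $N^-$ be the right and left derivatives of $W$ in $v$. They are positive by Eq. 3.2. On $(a,b)\times(0,\infty)$, $N^+$ is lower and $N^-$ is upper semi-continuous.

The change of numéraire $W(x,v)\mapsto xW(1/x,v)$ interchanges up and down. It preserves $H$, affine functions, the form of Eq. 3.6, monotonicity and strong concavity in $v$, and the quantities $N^\pm/\sqrt x$ and $x^{3/2}W_{xx}$. So we treat only one of each pair of symmetric cases.

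Fix $(x,v)$. Write $\phi=W(\cdot,v)$, $P=P(x,v)$ and $\ell(u)=\phi(x)+P(u-x)$. Let $y$ be a target, and let $N$ be a supergradient of $W(y,\cdot)$ at $v+H(x,y)$. We call
$$K=\frac{N}{\sqrt y\,\omega(\ln(y/x))}$$
a *curvature* of the target. At each point $u$ where $\phi$ is differentiable, Eq. 3.6 and concavity give
$$\phi(u)+\phi'(u)(y-u)\le\ell(y)+N\,(H(u,y)-H(x,y)). \tag{C.1}$$

*Targets lie on one side.* Suppose that $y_1=xe^{-p}$ and $y_2=xe^{q}$ are both targets, with $p,q>0$. Let $N_1,N_2$ be supergradients and $K_1,K_2$ the corresponding curvatures. Subtracting $\ell$ from $W$, we may assume that $\ell=0$. By Eq. C.1, for almost every $u\in(x,y_2)$,
$$\frac{d}{du}\,\frac{\phi(u)}{u-y_1}\ge-N_1\,\frac{H(u,y_1)-H(x,y_1)}{(u-y_1)^2}.$$
Integrate from $x$ to $y_2$, integrate by parts, and substitute $u=xe^s$. Using Eq. 2.1,
$$-\phi(y_2)\le N_1\int_0^q2(p+s)\frac{y_2-u}{u-y_1}\,ds
=N_1\sqrt{\frac{y_2}{y_1}}\int_0^q2(q-s)\frac{\omega(q-s)}{\omega(p+s)}\,ds
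<N_1\sqrt{\frac{y_2}{y_1}}\,\frac{q^2\omega(q)}{\omega(p)}.$$
On the other hand, $W(y_2,v+q^2)=0$, so $-\phi(y_2)\ge N_2q^2$ by concavity. Thus $K_2<K_1$. By symmetry $K_1<K_2$, a contradiction.

*The curvature is almost always unique.* Let $\phi$ be differentiable at $x$, and let $y<x$ be a target. Expanding Eq. C.1 at $u=x$ and using Eq. 2.1 gives
$$\phi'(u)-\phi'(x)\ge-2Kx^{-3/2}(u-x)+o(|u-x|). \tag{C.2}$$
Suppose that this holds for two different values of $K$. Then, for some rational $\lambda$, the point $x$ is a strict local minimum of $\phi'(u)+\lambda u$ on the set where $\phi'$ exists. A function has only countably many strict local minima. So, for almost every $x$, all curvatures of all targets coincide. In particular, each target has a single supergradient.

*Two targets give different curvatures.* Suppose that $y=xe^{-p}$ and $z=ye^{-q}$ are targets, with $p,q>0$. Let $v'=v+p^2$, $N_y=N^-(y,v')$, and let $N_z$ be a supergradient for the target $z$. By Eq. 3.6 and concavity,
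$$W(u,v')\ge\ell(u)-N^-(u,v')\,(H(x,u)-p^2),$$
with equality at $u=y$. Letting $u\uparrow y$, we find that the difference quotients of $W(\cdot,v')$ at $y$ have a limit point $P'\le P+2pN_y/y$. Apply Eq. 3.6 at $(y,v')$ with this slope:
$$\ell(y)+P'(z-y)\le W(z,v'+q^2)\le\ell(z)-2pqN_z .$$
The second inequality holds because $v+H(x,z)=v'+q^2+2pq$. It follows that $qN_z\le N_y(y-z)/y$, that is,
$$K_z\,\omega(p+q)\le K_y\,\omega(p)\,\omega(q).$$
Hence $K_z<K_y$. By the previous paragraph, this happens only for a null set of $x$. □

## D Proof of proposition 4.2

*Unimodality.* Fix $v$ and a component $(\alpha,\beta)$. Note that $v>0$. On a compact subinterval and for large $n$, we have $W_n(\cdot,v)<f(v)+w_n\le f(v)+g_n$, so all nodes are active.

At these nodes, the $\kappa_i$ are bounded below by a positive constant, by Eqs. 3.2 and 3.5. Eq. 3.3 with $k=i-1$ gives the upper bound $\kappa_i\le f'(v)/\sqrt{x_{i-1}}$. By theorem 3.1, we can pass to a subsequence and find $\rho\in[\alpha,\beta]$ such that, eventually, all moves are down moves on compact subsets of $(\alpha,\rho)$ and up moves on compact subsets of $(\rho,\beta)$. By Helly's theorem, we may assume that the $\kappa_i$ converge to a positive bounded function $\kappa$ that is non-decreasing on $(\alpha,\rho)$ and non-increasing on $(\rho,\beta)$.

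Since $s_{i-1}-s_i=2\delta_n\kappa_i/\sqrt{x_i}$, the slopes converge locally uniformly, and $\phi=W(\cdot,v)$ satisfies $\phi''=-2\kappa x^{-3/2}$. The upper bound on $\kappa$ is locally uniform in $v$. As $W$ is continuous, it follows that $W_x$ is continuous on $C$.

*A strict inequality.* Let $\rho<x<y<\beta$ and $r=\ln(y/x)$. By Eq. 3.6 and concavity in $v$,
$$N^+(y,v)\,r^2\ge\phi(x)+\phi'(x)(y-x)-\phi(y)=\int_x^y2(y-u)u^{-3/2}\kappa(u)\,du .$$
A direct calculation gives $\int_x^y2(y-u)u^{-3/2}du=\sqrt y\,r^2\omega(r/2)^2$. Since $\kappa(u)\ge\kappa(y-)>0$ on $(x,y)$,
$$\sqrt y\,\kappa(y-)<N^+(y,v)\quad\text{for }y\in(\rho,\beta). \tag{D.1}$$

*The lattice jumps are not small.* Suppose that some nodes and their targets both converge to a point $y\in(\rho,\beta)$. By concavity and the convergence of $W_n$, the supergradients $N$ in Eq. 3.5 have lower limit at least $N^+(y,v)$. By monotonicity, the corresponding $\kappa_i$ have upper limit at most $\kappa(y-)$. Eq. 3.5 then contradicts Eq. D.1.

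So, on each compact subinterval of $(\rho,\beta)$, there is an $\eta>0$ such that eventually $r\ge\eta$ in Eq. 3.5. By log-convexity, $\kappa_{i+1}\le e^{-c\delta_n}\kappa_i$ with $c=\omega'(\eta)/\omega(\eta)>0$. Hence $\kappa$ is strictly decreasing on $(\rho,\beta)$. Likewise it is strictly increasing on $(\alpha,\rho)$, so $\rho$ is determined by $W$.

Let nodes converge to $x\in(\rho,\beta)$ and, along a subsequence, let their targets converge to $y<x$. Passing to the limit in the equality case of Eq. 3.3 gives $D(x,v;y)\le0$. This proves assertion 1.

*Openness.* Let $(x_0,v_0)\in C_+$, and now write $\kappa(x,v)$. Choose consecutive compact intervals $I_1<I_2<I_3$ strictly between $x_0$ and the watershed at level $v_0$. For $v$ near $v_0$, these intervals and a neighborhood of $x_0$ lie in one component at level $v$. The averages of $\kappa(\cdot,v)$ over the $I_j$, with weight $x^{-3/2}$, are continuous in $v$, because $W_x$ is continuous.

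At $v_0$, the average over $I_1$ exceeds that over $I_2$. The same is true for $v$ near $v_0$, so the watershed at level $v$ is to the left of $I_3$. Hence $C_+$ is open. Moreover, near $(x_0,v_0)$, $\kappa(x-,v)$ is at most the average over $I_3$. Moving $I_3$ close to $x_0$ gives
$$\limsup_{(x,v)\to(x_0,v_0)}\kappa(x-,v)\le\kappa(x_0-,v_0).$$

Finally, let $(x,y,v)\to(x_0,x_0,v_0)$ and write $H=H(x,y)$. By the last inequality,
$$W(y,v)-W(x,v)-W_x(x,v)(y-x)\ge-\big(\sqrt{x_0}\,\kappa(x_0-,v_0)+o(1)\big)H .$$
By concavity and the lower semi-continuity of $N^+$,
$$W(y,v+H)-W(y,v)\ge N^+(y,v+H)\,H\ge\big(N^+(x_0,v_0)-o(1)\big)H .$$
Adding these inequalities and using Eq. D.1 proves assertion 2. □

## E Proof of proposition 4.3

By Eq. C.2, applied to the left of a state $(u,v)\in C_+$, the curvatures of its targets satisfy
$$K\le\kappa(u-,v). \tag{E.1}$$
We first show the following.

**Proposition E.1.** *The function $N^+(u,v)/\sqrt u$ is non-decreasing in $u$ on $(\rho,\beta)$.*

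Proof. Let $G_\theta(u)=(W(u,v+\theta)-W(u,v))/\theta$. This function is continuously differentiable on $(\rho,\beta)$, and it increases to $N^+(u,v)$ as $\theta\downarrow0$. Since $\kappa(u-)$ is upper semi-continuous, Eq. D.1 and compactness show that $G_\theta(u)>\sqrt u\,\kappa(u-)$ on any given compact subinterval, for small $\theta$.

Let $z=ue^{-r}$ be a target of $(u,v)$. Subtract the equality $D(u,v;z)=0$ from Eq. 3.6 at $(u,v+\theta)$. Using Eq. E.1,
$$G_\theta(u)+G_\theta'(u)(z-u)\le\kappa(u-)\sqrt z\,\omega(r)\le G_\theta(u)\,e^{-r/2}\cosh(r/2)=G_\theta(u)\frac{u+z}{2u}.$$
Thus $G'_\theta(u)\ge G_\theta(u)/(2u)$, so $G_\theta(u)/\sqrt u$ is non-decreasing. Let $\theta\downarrow0$. □

We now prove proposition 4.3. Let $y=xe^{-p}$ be a target of $(x,v)$, with $p>0$, and let $v'=v+p^2$. Suppose that $(y,v')\in C\setminus C_-$. Then $(u,v')\in C_+$ for $u$ slightly larger than $y$. Below, $\kappa$ refers to the level $v'$.

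The function $u\mapsto W(u,v+H(x,u))-\ell(u)$ has its minimum at $y$. Since $W_x$ is continuous near $(y,v')$, the one-sided derivatives of this function give
$$2pN^-(y,v')/y\le W_x(y,v')-P\le2pN^+(y,v')/y .$$
So $N^+$ and $N^-$ have a common value $N$ at $(y,v')$, they are continuous at this point, and
$$W_x(y,v')=P+2pN/y. \tag{E.2}$$

We claim that
$$\sqrt y\,\kappa(y+)\ge N. \tag{E.3}$$
Let $u\downarrow y$ along a sequence such that targets of $(u,v')$ converge to some $z\le y$, and their supergradients converge to some $N_z$. If $z=y$, then $N_z=N$, and Eq. E.3 follows from Eq. E.1. Otherwise $z=ye^{-q}$ is a target of $(y,v')$ with supergradient $N_z$. By Eqs. 3.6 and E.2,
$$\ell(z)\le W(z,v'+q^2+2pq)\le\ell(z)-2pN(y-z)/y+2pqN_z .$$
By Eq. 2.1, this says that $N_z/(\sqrt z\,\omega(q))\ge N/\sqrt y$. Again Eq. E.3 follows from Eq. E.1.

Now let $u=ye^s$ with $s\downarrow0$, and let $\theta=2ps-s^2$, so that $v+H(x,u)=v'-\theta$. By Eq. 3.6, strong concavity and proposition E.1, there is a $c>0$ such that
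$$W(u,v')-\ell(u)\ge W(u,v')-W(u,v'-\theta)\ge Ne^{s/2}\theta+c\theta^2 .$$
The right-hand side equals $2pNs+(pN-N+4cp^2)s^2+o(s^2)$. But Taylor's formula and Eqs. E.2 and E.3 give
$$W(u,v')-\ell(u)=2pN(e^s-1)-\sqrt y\,\kappa(y+)s^2+o(s^2)\le2pNs+(pN-N)s^2+o(s^2).$$
This is a contradiction. □

## F Proof of proposition 4.4

Let $X=\ln S$ and $T_v=\inf\{t:Q_t>v\}$. Let $\Omega_v$ be the event that $T_v$ is finite and $Q_{T_v}=v$. The image of $dQ^c$ under $t\mapsto Q_t$ is at most Lebesgue measure, and $t=T_{Q_t}$ for $dQ^c$-almost every $t$. So
$$\int1_Z(S_t,Q_t)\,dQ^c_t\le\int_0^\infty1_{\Omega_v}1_Z(S_{T_v},v)\,dv .$$
It therefore suffices to show that $\gamma(v)=\sup_z\Pr(\Omega_v,\ X_{T_v}=z)$ vanishes for almost every $v$.

Fix $\epsilon>0$. Choose a smooth non-negative function $\psi$ on $\mathbb R^2$, bounded together with its first two derivatives, such that
$$\psi(x,s)=\sqrt{\frac{\epsilon}{\epsilon+s}}\,\exp\Big(-\frac{x^2}{2(\epsilon+s)}\Big)\quad\text{for }s\ge0 .$$
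Then $\psi(0,0)=1$, $\psi(\cdot,1)\le\sqrt\epsilon$, and $\psi_s=\psi_{xx}/2$ for $s\ge0$.

Let $0<\theta<v$. On the event $\Omega_{v-\theta}$, apply Itô's formula to
$$\psi\big((X_t-z)/\sqrt\theta,\ (v-Q_t)/\theta\big)$$
between $T_{v-\theta}$ and $\min(T_v,T)$, using Eq. 2.2. The terms $\psi_s\,dQ^c$ and $\frac12\psi_{xx}\,dQ^c$ cancel. The remainder at a jump is at most a constant times $\min(\Delta X^2/\theta,|\Delta X|/\sqrt\theta)$. Hence $\gamma(v)\le\sqrt\epsilon+e_\theta(v)$, where
$$e_\theta(v)=\Pr(\Omega_v\setminus\Omega_{v-\theta})+c_\epsilon E\Big(\sum_{t\in I}\min\Big(\frac{\Delta X_t^2}{\theta},\frac{|\Delta X_t|}{\sqrt\theta}\Big)+\frac1{\sqrt\theta}\int_IdB_t\Big).$$
Here $I=\{t:v-\theta\le Q_{t-}\le v\}$, and $c_\epsilon$ depends only on $\epsilon$.

On $\Omega_v\setminus\Omega_{v-\theta}$, some jump satisfies $Q_{t-}\le v-\theta<Q_t\le v$. For a given jump, the set of such $v$ has measure at most $\min(\Delta X_t^2,\theta)$. A given time belongs to $I$ for a set of $v$ of measure $\theta$. Therefore
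$$\int_\theta^\infty e_\theta(v)\,dv\le E\sum_t\min(\Delta X_t^2,\theta)+c_\epsilon E\Big(\sum_t\min(\Delta X_t^2,\sqrt\theta\,|\Delta X_t|)+\sqrt\theta\,B_T\Big).$$
This tends to zero with $\theta$, by dominated convergence. So $\gamma\le\sqrt\epsilon$ almost everywhere. Since $\epsilon$ is arbitrary, the proof is complete. □
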